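# A Short Proof of the Generalization Bound for Echo State Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we give a short, self-contained proof of the bound of Jere, Safavinejad and Liu on the empirical Rademacher complexity (ERC) of echo state networks (ESNs). The original derivation uses covering numbers and Dudley's entropy integral, and the standard alternative uses a vector-contraction inequality. Our proof uses none of these. A sum of Lipschitz functions with random signs keeps its form when it is magnified around a point. Magnifying around one random point and applying Hölder's inequality once bounds the worst-case exponential moment by a multiple of its own fourth root. This gives the published estimate for vector outputs and general Lipschitz losses, with the constant 24 reduced to 3.6 and without the logarithm or the additive term. The one exception is a narrow range in which the published logarithm nearly vanishes, and we show that the published inequality can be false there.**

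***Index Terms*— Reservoir computing, echo state network, generalization error, Rademacher complexity, rescaling.**

## I. Introduction

Recurrent neural networks are natural models for sequential data, but they are difficult to train from few examples. An echo state network (ESN) avoids much of this difficulty by freezing its recurrent part, the reservoir, and training only a linear readout. This suits wireless symbol detection, where the training data consist of a few pilot symbols.

Jere, Safavinejad and Liu [1, Theorem 2] bounded the empirical Rademacher complexity (ERC) of an ESN and used the result to select the reservoir size of a MIMO-OFDM detector. For $M$ neurons, $K$ outputs, $N$ training sequences and an explicit bound $r$ on the output norm, their estimate is

$$\mathcal R_N(\mathcal F_t)\le \frac4N+24r\sqrt{\frac{MK\log\big(2r\sqrt{JN}\big)}{N}},\qquad J=\sqrt{M^2+K^2}. \tag{1}$$

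In this paper, we derive this estimate from one elementary lemma.

### A. Our Contributions

- We prove $\mathcal R_N(\mathcal F_t)\le 3.6\,r\sqrt{MK/N}$ for all parameter values. The only outside facts used are the scaling of volume, the inequalities of Hölder and Jensen, and $\cosh x\le e^{x^2/2}$.
- We deduce (1), with its stated constants, whenever $2r\sqrt{JN}\ge1.03$. The right side of (1) is defined only for $2r\sqrt{JN}\ge1$, and a counterexample shows that (1) can fail at and just above $1$. Every correct proof therefore needs a threshold greater than $1$.

Sec. II reviews earlier arguments. Sec. III states the results and proves the lemma, and Sec. IV concludes. Appendix A applies the lemma to the ESN. Appendix B gives the counterexample, which is not used in the proof of the bound.

*Notation:* Bold letters denote vectors and matrices. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf e_j$ for a standard basis vector, and $(\mathbf c;\mathbf d)$ for stacked columns. Logarithms are natural. The $\epsilon_n$ are independent uniform signs.

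## II. Related Work

### A. Generalization Bounds for Reservoir Computing

The proof in [1] covers the set of readout matrices using a lemma from [2], and inserts the covering number into the entropy integral of [3]. Risk bounds for reservoir systems with dependent data are developed in [4].

The shortest earlier route to (1) known to us is Maurer's vector-contraction inequality [5, Corollary 4], followed by his estimate for linear classes [5, Sec. 4.2]. That approach has recently been applied to the linear head of a wireless reservoir in [6]. It gives a bound without a logarithm, as does a careful evaluation of the entropy integral. The rate $\sqrt{MK/N}$ is thus already available, and our contribution is the argument.

### B. Suprema of Random Processes

Our proof combines familiar ideas. For a *linear* process on a ball, the error left by a coarse net is a fraction of the supremum itself and can be absorbed into the left side [7, Theorem 1.19]. We make this absorption work for nonlinear processes by taking the worst case over a family closed under rescaling, as in the induction on scales of harmonic analysis. The use of the volume of a small neighborhood of the optimizer appears in Blum and Kalai's analysis of universal portfolios [8]. Controlling a process by averaging over its index set is the method of [9]. We are not aware of an earlier appearance of the resulting one-step proof.

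The counterexample adapts Feldman's construction with nearly orthogonal vectors [10]. Its use of an identity block to pass an index to the loss follows Magen and Shamir [11].

## III. Generalization of Echo State Networks

### A. Data Space and Network Definition

We use the model of [1]. A training sequence has inputs $\mathbf u(\tau)\in\mathbb R^D$ and labels $\mathbf s(\tau)\in\mathbb R^K$. The state $\mathbf x_{\rm res}(\tau)\in\mathbb R^M$ starts from $\mathbf x_{\rm res}(0)=\mathbf 0$, and for $1\le\tau\le T$,

$$\mathbf x_{\rm res}(\tau)=\sigma\big(\mathbf W_{\rm res}\mathbf x_{\rm res}(\tau-1)+\mathbf W_{\rm in}\mathbf u(\tau)+\mathbf W_{\rm fb}\mathbf s(\tau-1)\big), \tag{2}$$

$$\mathbf y(\tau)=\mathbf W_{\rm out}\mathbf x_{\rm res}(\tau). \tag{3}$$

The activation $\sigma$ acts coordinatewise. The matrices $\mathbf W_{\rm res}$, $\mathbf W_{\rm in}$ and $\mathbf W_{\rm fb}$ are fixed. The class $\mathcal F_t$ consists of the maps to $\mathbf y(t)$ obtained as $\mathbf W_{\rm out}\in\mathbb R^{K\times M}$ ranges over $\|\mathbf W_{\rm out}\|_2\le B_{W_{\rm out}}$. Since the feedback uses the labels, the state does not depend on $\mathbf W_{\rm out}$.

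### B. Problem Formulation

Fix $t\le T$ and any $N$ training sequences. Let $\mathbf x_n$ and $\mathbf s_n$ be the state and label of the $n$th sequence at time $t$. The ERC [1, Eq. (7)] is

$$\mathcal R_N(\mathcal F_t)=\frac1N\,\mathbb E\sup_{\|\mathbf W_{\rm out}\|_2\le B_{W_{\rm out}}}\ \sum_{n=1}^N\epsilon_n\,\ell(\mathbf W_{\rm out}\mathbf x_n,\mathbf s_n), \tag{4}$$

where the loss is Lipschitz in the prediction:

$$|\ell(\mathbf y,\mathbf s)-\ell(\mathbf y',\mathbf s)|\le\rho_\ell\|\mathbf y-\mathbf y'\|_2. \tag{5}$$

The ERC scales with the loss, while the right side of (1) does not contain $\rho_\ell$. Thus (1) presupposes a normalized loss, and we take $\rho_\ell=1$. For general $\rho_\ell$, the upper bounds are multiplied by $\rho_\ell$.

If (5) holds only on the ball $\|\mathbf y\|_2\le r$ containing the outputs, we first compose $\ell(\cdot,\mathbf s)$ with the projection onto that ball. This makes (5) global and leaves (4) unchanged.

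### C. Main Results

The following are the assumptions of [1], imposed at every time index.

*Assumption 1:* $\|\mathbf u(\tau)\|_2\le B_{X_{\rm in}}$.

*Assumption 2:* $\|\mathbf s(\tau)\|_2\le B_S$.

*Assumption 3:* The spectral norms of $\mathbf W_{\rm in},\mathbf W_{\rm res},\mathbf W_{\rm out},\mathbf W_{\rm fb}$ are at most $B_{W_{\rm in}},B_{W_{\rm res}},B_{W_{\rm out}},B_{W_{\rm fb}}$, respectively.

*Assumption 4:* $\sigma$ is $\rho$-Lipschitz and $\sigma(0)=0$.

As in [1], put

$$B=B_{W_{\rm in}}B_{X_{\rm in}}+B_{W_{\rm fb}}B_S,\qquad a_t=\sum_{j=0}^{t-1}(\rho B_{W_{\rm res}})^j,\qquad r=\rho BB_{W_{\rm out}}a_t.$$

Write $\xi=2r\sqrt{JN}$ for the argument of the logarithm in (1).

**Theorem 1:** *Under Assumptions 1–4, for every training set and every $t\le T$,*

$$\mathcal R_N(\mathcal F_t)\le3.6\,r\sqrt{\frac{MK}{N}}. \tag{6}$$

*In particular, (1) holds whenever $\xi\ge1.03$. If $\min\{M,K\}\le4$, it holds for all $\xi\ge1$.*

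A restriction on $\xi$ is already implicit in [1]. Eq. (18) of that paper drops the $1$ from $1+2r\sqrt J/\epsilon$ on the grounds that $\epsilon$ is small. At the scale $\epsilon=1/\sqrt N$ used there, this replaces $1+\xi$ by $\xi$. The restriction cannot be removed altogether.

**Proposition 1:** *There are an ESN and a training set satisfying Assumptions 1–4, and a bounded $1$-Lipschitz loss, for which $\xi=1$ and (1) is false. The same holds for every $\xi>1$ sufficiently close to $1$.*

On the other hand, (6) shows that changing the $2$ inside the logarithm to $2.06$ makes (1) true for all $\xi\ge1$.

### D. Proof Strategy

The sum in (4) is a randomly signed sum of Lipschitz functions on a ball of dimension $MK$. We bound its maximum in three steps:

1) Magnify the sum by a factor of four around a point, obtaining another sum of the same kind.
2) Choose that point at random, so that it lands near the maximizer with a known probability.
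3) Use Hölder's inequality to separate the value at the point from the magnified sum, and absorb the latter.

**Lemma 1:** *Let $\mathcal B$ be the closed unit ball of a real normed space of dimension $d\ge1$. Let $\phi_1,\dots,\phi_N$ be real $1$-Lipschitz functions on that space with $\phi_n(\mathbf 0)=0$. Put $Z(\mathbf w)=\sum_n\epsilon_n\phi_n(\mathbf w)$ and $Z^*=\max_{\mathcal B}Z$. Then*

$$\mathbb EZ^*\le3.6\sqrt{dN}.$$

*Proof:* Set $\lambda=\sqrt{d/N}$. Let $Q$ be the supremum of $\mathbb Ee^{\lambda Z^*}$ over all choices of $\phi_1,\dots,\phi_N$ as in the statement. Since $0\le Z^*\le N$, we have $1\le Q<\infty$. For each fixed $\mathbf v$, the magnified sum

$$Z_{\mathbf v}(\mathbf w)=4\big[Z(\mathbf v+\mathbf w/4)-Z(\mathbf v)\big]$$

is again built from $N$ functions that are $1$-Lipschitz and vanish at $\mathbf 0$. Hence $\mathbb Ee^{\lambda Z_{\mathbf v}^*}\le Q$.

Now draw $\mathbf v$ uniformly from $\frac54\mathcal B$, independently of the signs. Given the signs, let $\mathbf w^*\in\mathcal B$ maximize $Z$. The ball $\mathbf w^*+\frac14\mathcal B$ lies inside $\frac54\mathcal B$, so it contains $\mathbf v$ with probability $5^{-d}$. When it does, $4(\mathbf w^*-\mathbf v)\in\mathcal B$, and so $Z^*\le Z(\mathbf v)+\frac14Z^*_{\mathbf v}$. Therefore

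$$\begin{aligned}
5^{-d}\,\mathbb Ee^{\lambda Z^*}&\le\mathbb E\big[e^{\lambda Z(\mathbf v)}\,e^{\lambda Z_{\mathbf v}^*/4}\big]\\
&\overset{(a)}{\le}\big(\mathbb Ee^{4\lambda Z(\mathbf v)/3}\big)^{3/4}\,Q^{1/4}
\overset{(b)}{\le}\big(e^{25d/18}\big)^{3/4}\,Q^{1/4}.
\end{aligned}\tag{7}$$

Here (a) is Hölder's inequality. For (b), we have $|\phi_n(\mathbf v)|\le\frac54$, so averaging over the signs gives at most $\cosh^N(5\lambda/3)\le e^{25d/18}$.

Taking the supremum on the left of (7) and dividing by $Q^{1/4}$ gives

$$\log Q\le\Big(\tfrac43\log5+\tfrac{25}{18}\Big)d<3.6\,d.$$

By Jensen's inequality, $\mathbb EZ^*\le\lambda^{-1}\log Q\le3.6\sqrt{dN}$. □

Theorem 1 is Lemma 1 for the spectral norm on $\mathbb R^{K\times M}$. The substitution is written out in Appendix A.

### E. Comparison With Earlier Proofs

All three arguments start from the same geometric-series bound on the state. Table I lists what each needs after that, including the proofs of the results it cites.

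**TABLE I. Ingredients of the Three Proofs**

| Route | Main tool | Proof of the tool | Remaining work |
|---|---|---|---|
| Covering [1] | Entropy integral | Nets at all scales, a finite maximal inequality, a telescoping sum | Cover the matrix ball, transfer the cover to the class, estimate the integral |
| Contraction [5] | Vector contraction | A Khintchine inequality or its Gaussian analogue, a replacement lemma for one sign, induction over the samples | Pass from the spectral to the Frobenius norm, dualize, bound a random matrix sum |
| This paper | Lemma 1 | A volume ratio, the estimate (7), Jensen's inequality | Normalize the losses |

Iterating (7) would produce a form of chaining, but the definition of $Q$ makes iteration unnecessary. Since Lemma 1 holds for every norm, it applies directly to the spectral ball, and no second process has to be estimated. It also uses no linearity, so it covers any readout that is Lipschitz in its parameters.

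The contraction route does exploit linearity, and gives the numerically sharper bound $r\sqrt{2K\min\{M,K\}/N}$. That extra precision would lower the threshold $1.03$ to $1.004$.

## IV. Conclusion

We have derived the ESN generalization bound of [1] from a single rescaling inequality. The resulting estimate $3.6\,r\sqrt{MK/N}$ holds for all parameter values. It implies the published formula outside the range $1\le2r\sqrt{JN}<1.03$, in which that formula is not valid in general.

## Appendix A
## Proof of Theorem 1

Assumption 4 gives $\|\sigma(\mathbf c)\|_2\le\rho\|\mathbf c\|_2$. Thus, as in [1], the recursion (2) yields

$$\|\mathbf x_{\rm res}(\tau)\|_2\le\rho B+\rho B_{W_{\rm res}}\|\mathbf x_{\rm res}(\tau-1)\|_2.$$

Starting from the zero state, we obtain $\|\mathbf x_n\|_2\le\rho Ba_t$, and so $\|B_{W_{\rm out}}\mathbf x_n\|_2\le r$.

If $r=0$, all outputs vanish and the ERC is zero. Otherwise define, on $\mathbb R^{K\times M}$,

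$$\phi_n(\mathbf W)=\frac{\ell(B_{W_{\rm out}}\mathbf W\mathbf x_n,\mathbf s_n)-\ell(\mathbf 0,\mathbf s_n)}{r}.$$

These functions vanish at $\mathbf 0$ and, by (5), are $1$-Lipschitz in the spectral norm. Since $\sum_n\epsilon_n\ell(\mathbf 0,\mathbf s_n)$ has mean zero, $\mathcal R_N(\mathcal F_t)=(r/N)\,\mathbb EZ^*$. Lemma 1 with $d=MK$ gives (6).

If $\xi\ge1.03$, then $24\sqrt{\log\xi}>3.6$, so the right side of (6) is at most the second term of (1). If $1\le\xi<1.03$ and $\min\{M,K\}\le4$, then $MK\le4J$, so the right side of (6) is at most $3.6\,\xi/N<4/N$. □

## Appendix B
## Proof of Proposition 1

Let $m=10^5$, $q=m^2$ and $p=16q$. We first find unit vectors $\mathbf v_{\mathbf a}\in\mathbb R^p$, indexed by $\mathbf a\in\{\pm1\}^q$, such that

$$\mathbf v_{\mathbf a}^T\mathbf v_{\mathbf b}\le\frac12\quad(\mathbf a\ne\mathbf b),\qquad 4^{-q}\sum_{\mathbf a,\mathbf b}(\mathbf v_{\mathbf a}^T\mathbf v_{\mathbf b})^2\le\frac4p. \tag{8}$$

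Draw them independently and uniformly from $\{\pm p^{-1/2}\}^p$. For $\mathbf a\ne\mathbf b$, the inner product is an average of $p$ independent signs. By Hoeffding's inequality and a union bound, the first condition fails with probability at most $\frac12 4^qe^{-p/8}<\frac12$. The average in the second condition has mean at most $2^{-q}+1/p\le2/p$, so by Markov's inequality that condition fails with probability at most $\frac12$. We may therefore fix vectors satisfying both.

*The network.* Take $t=T=1$, $D=M=m+q$ and $K=p+q$. Use the ReLU activation, $\mathbf W_{\rm in}=\mathbf I_M$, and zero reservoir and feedback matrices. The $N=mq$ inputs are $(\mathbf e_j;\mathbf e_k)$ for $j\le m$ and $k\le q$, and all labels are zero. Each state then equals its input. For $\gamma>0$, set

$$\rho=B_{W_{\rm in}}=1,\qquad B_{W_{\rm res}}=B_{W_{\rm fb}}=0,\qquad B_{X_{\rm in}}=\sqrt2,\qquad B_{W_{\rm out}}=\sqrt2\,\gamma.$$

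Since $a_1=1$, this gives $r=2\gamma$.

*The loss.* By (8), the points $\gamma(\mathbf v_{\mathbf a};\mathbf e_k)$ are at distance at least $\gamma$ from one another and from the origin. Let $\mathcal A$ consist of those for which the $k$th entry of $\mathbf a$ is $+1$, and put

$$\ell(\mathbf y,\mathbf s)=\max\{0,\ \gamma-\operatorname{dist}(\mathbf y,\mathcal A)\}.$$

This loss is bounded and $1$-Lipschitz. It equals $\gamma$ on $\mathcal A$, and it vanishes at the other points $\gamma(\mathbf v_{\mathbf a};\mathbf e_k)$ and at the origin.

*The lower bound.* Index the signs as $\epsilon_{jk}$, and write $\boldsymbol\epsilon_j=(\epsilon_{jk})_{k\le q}$. Define

$$\mathbf V=[\mathbf v_{\boldsymbol\epsilon_1},\dots,\mathbf v_{\boldsymbol\epsilon_m}],\qquad \mathbf W_{\rm out}=\gamma\begin{bmatrix}\mathbf V&\mathbf 0\\\mathbf 0&\mathbf I_q\end{bmatrix}.$$

This readout sends the state $(\mathbf e_j;\mathbf e_k)$ to $\gamma(\mathbf v_{\boldsymbol\epsilon_j};\mathbf e_k)$. The sum in (4) therefore equals $\gamma N_+$, where $N_+$ is the number of positive signs.

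By (8), $\mathbb E\|\mathbf V^T\mathbf V-\mathbf I_m\|_F^2\le4m^2/p=\frac14$. Hence, with probability at least $\frac34$, we have $\|\mathbf V\|_2^2\le2$ and this readout is admissible. On the remaining event we use the zero readout, whose sum is zero. Since $\mathbb EN_+=N/2$ and $N_+\le N$,

$$\mathcal R_N(\mathcal F_1)\ge\gamma\Big(\frac12-\frac14\Big)=\frac r8. \tag{9}$$

Finally, $M\le2q$ and $K=17q$ give $J\le18q$. Choose $\gamma$ so that $\xi=1$. The right side of (1) is then

$$\frac4N=8r\sqrt{\frac JN}\le8r\sqrt{\frac{18}{m}}<0.11\,r<\frac r8,$$

so (1) fails. Since (9) holds for every $\gamma>0$ and the right side of (1) is continuous in $\gamma$, the failure persists for $\xi$ slightly above $1$. □

## References

[1] S. Jere, R. Safavinejad, and L. Liu, "Theoretical foundation and design guideline for reservoir computing-based MIMO-OFDM symbol detection," *IEEE Trans. Commun.*, 2023, doi: 10.1109/TCOMM.2023.3263874.

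[2] M. Chen, X. Li, and T. Zhao, "On generalization bounds of a family of recurrent neural networks," in *Proc. AISTATS*, 2020, pp. 1233–1243.

[3] P. L. Bartlett, D. J. Foster, and M. Telgarsky, "Spectrally-normalized margin bounds for neural networks," in *Proc. Adv. Neural Inf. Process. Syst.*, 2017.

[4] L. Gonon, L. Grigoryeva, and J.-P. Ortega, "Risk bounds for reservoir computing," *J. Mach. Learn. Res.*, vol. 21, no. 240, pp. 1–61, 2020.

[5] A. Maurer, "A vector-contraction inequality for Rademacher complexities," in *Proc. Algorithmic Learn. Theory*, 2016, arXiv:1605.00251.

[6] R. Maiti, "Wireless reservoir computing: The multipath channel as a physical reservoir programmed by channel state information," 2026, arXiv:2612.08096.

[7] P. Rigollet and J.-C. Hütter, "High-dimensional statistics," 2023, arXiv:2310.19244.

[8] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Mach. Learn.*, vol. 35, pp. 193–205, 1999.

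[9] A. M. Garsia, E. Rodemich, and H. Rumsey, Jr., "A real variable lemma and the continuity of paths of some Gaussian processes," *Indiana Univ. Math. J.*, vol. 20, pp. 565–578, 1970.

[10] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," in *Proc. Adv. Neural Inf. Process. Syst.*, 2016, arXiv:1608.04414.

[11] R. Magen and O. Shamir, "Initialization-dependent sample complexity of linear predictors and neural networks," 2023, arXiv:2305.16475.
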